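\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gKSS}{\operatorname{gKSS}}

\title{A Short Proof of the Bernoulli Approximation\\ for the Graph Kernel Stein Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The goodness-of-fit test of Xu and Reinert for exponential random graph models (ERGMs) is supported by a theorem which compares the graph kernel Stein statistic of an ERGM with that of a Bernoulli random graph. We give a short, self-contained proof of this theorem. One telescoping inequality is applied first to the conditional edge probabilities and then to the test statistic; no Markov chain, coupling or Stein equation is needed. The hypotheses are unchanged, the bound holds for every joint distribution of the two graphs, and the constant depends on neither the number of vertices nor the kernel. We also give short proofs of the two normal approximations which accompany the theorem.
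\end{abstract}

\section{INTRODUCTION}

Ties in a social network are rarely independent, and exponential random graph models (ERGMs) are a standard way to describe their dependence \citep{wasserman1994}. The normalising constant of an ERGM is usually out of reach, whereas the conditional probability of one edge given the others is explicit. Building on kernel Stein tests \citep{chwialkowski2016,liu2016}, \citet{xu2021} turned these conditional probabilities into the \emph{graph kernel Stein statistic} (gKSS), which assesses model fit from one observed network. Their main theorem states that, under weak interaction, the gKSS of an ERGM can be approximated by that of a Bernoulli random graph. They complement it with normal approximations for the Bernoulli case and for a re-sampled statistic. This theory is used again in \citet{xu2022}, and \citet{fatima2025} develop an analogue for inhomogeneous random graphs.

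The proof of the main theorem rests on a comparison of ERGMs with Bernoulli random graphs by \citet{reinert2019}. That comparison solves the Stein equation of the Glauber dynamics and controls the solution through coupled Markov chains; the recent survey of \citet{barbour2026} follows the same route. For positive interaction parameters, \citet{winstein2026} shows that the order of the comparison is sharp, and extends it to low temperature using consequences of metastable mixing.

Here we prove the theorem from first principles. Let $\delta$ be the $L_2$-distance between a conditional edge probability of the ERGM and the Bernoulli edge probability. Telescoping over the edges bounds, in terms of $\delta$, how far any function of the graph lies from its Bernoulli mean. The conditional edge probabilities are themselves functions of the graph. For $n$ vertices this leads to
\[
\delta\le\gamma\,(\delta+3/\sqrt n),
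\]
where $\gamma<1$ is exactly the weak interaction hypothesis. Hence $\delta=O(n^{-1/2})$, and we can apply the same telescoping bound to the test statistic.

The ingredients have well-known sources. The telescoping identity is the discrete Clark--Ocone formula \citep{privault2008}, which we evaluate at a dependent vector. Comparing a law with a product measure through successive conditional probabilities is an idea of \citet{marton1986}. Closing an estimate by contraction goes back to \citet{dobrushin1970}; for ERGMs, related mean-field arguments appear in \citet{chatterjee2010} and \citet{eldan2018}, and the $L_1$ analogue of $\delta$ is central in \citet{winstein2026}. Our contribution is to arrange these ideas so that one elementary inequality supplies both the comparison and all the fluctuation estimates.

Section~\ref{sec:background} recalls the model and the statistic. Section~\ref{sec:theory} states the results and compares the proofs with earlier ones, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the Supplementary Material.

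\section{BACKGROUND}\label{sec:background}

\subsection{Exponential Random Graph Models}

Let $n\ge2$ and $N=\binom n2$. We index the vertex pairs by $[N]=\{1,\dots,N\}$ and identify a simple graph on $n$ labelled vertices with its vector $x\in\{0,1\}^N$ of edge indicators. Setting coordinate $s$ to $i$ gives $x^{(s,i)}$, and deleting it gives $x_{-s}$. For $h:\{0,1\}^N\to\R$ put
\[
\Delta_sh(x)=h(x^{(s,1)})-h(x^{(s,0)}),\qquad \|\Delta h\|=\max_s\|\Delta_sh\|,
\]
where $\|\cdot\|$ is the supremum norm. For a real random variable $R$ we write $\|R\|_2=(\E R^2)^{1/2}$.

Let $H_1,\dots,H_k$ be connected graphs, with $H_1$ a single edge, where $H_\ell$ has $e_\ell\ge1$ edges and $v_\ell\le n$ vertices. Let $t(H_\ell,x)$ count the injections from the vertices of $H_\ell$ to those of $x$ which map edges to edges. Set $t_\ell(x)=t(H_\ell,x)/(n)_{v_\ell-2}$, where $(n)_j=n(n-1)\cdots(n-j+1)$ and $(n)_0=1$. For $\beta\in\R^k$, the model $\operatorname{ERGM}(\beta,t)$ is the distribution $q(x)\propto\exp\{\sum_\ell\beta_\ell t_\ell(x)\}$. For $X\sim q$ the conditional edge probabilities are
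\begin{equation}\label{eq:qs}
q_s(x):=\PP(X_s=1\mid X_{-s}=x_{-s})=\frac12+\frac12\tanh\Big(\frac12\sum_{\ell}\beta_\ell\,\Delta_st_\ell(x)\Big).
\end{equation}
The Bernoulli random graph $\operatorname{ER}(a)$ has independent edges of probability $a$, so its conditional edge probabilities all equal $a$.

\subsection{The Graph Kernel Stein Statistic}

The Stein operator of $q$ can be written as
\begin{equation}\label{eq:operator}
\T_qf(x)=\frac1N\sum_{s\in[N]}\T_q^{(s)}f(x),\qquad \T_q^{(s)}f(x)=(q_s(x)-x_s)\,\Delta_sf(x).
\end{equation}
Let $\HH$ be a reproducing kernel Hilbert space of functions on $\{0,1\}^N$, with kernel $K$. The statistic of \citet{xu2021} is
\begin{equation}\label{eq:gkss}
\gKSS(q,x)=\sup_{\|f\|_\HH\le1}|\T_qf(x)|=\|\T_qK(x,\cdot)\|_\HH .
\end{equation}
The second equality holds because $\T_qf(x)=\langle f,\T_qK(x,\cdot)\rangle_\HH$.

\section{THEORETICAL PROPERTIES of gKSS}\label{sec:theory}

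\subsection{Approximation by a Bernoulli Random Graph}

As in \citet{reinert2019}, let $\Phi(a)=\sum_\ell\beta_\ell e_\ell a^{e_\ell-1}$ and $|\Phi|(a)=\sum_\ell|\beta_\ell|e_\ell a^{e_\ell-1}$. The hypothesis of their Theorem~1.7, adopted as Assumption~1 in \citet{xu2021}, is the following.

\begin{Assumption}\label{ass:weak}
The parameters satisfy
\[
\gamma:=\tfrac12|\Phi|'(1)=\tfrac12\sum_\ell|\beta_\ell|\,e_\ell(e_\ell-1)<1,
\]
and $a^*\in[0,1]$ solves $a^*=\frac12+\frac12\tanh\Phi(a^*)$.
\end{Assumption}

Necessarily $0<a^*<1$. We write $\tilde q$ for the law of $\operatorname{ER}(a^*)$, and abbreviate $g=\gKSS(q,\cdot)$ and $\tilde g=\gKSS(\tilde q,\cdot)$. Further, let
\[
f_x^*=\frac{(\T_q-\T_{\tilde q})K(x,\cdot)}{\|(\T_q-\T_{\tilde q})K(x,\cdot)\|_\HH},\qquad M=\sup_x\|\Delta f_x^*\|,
\]
with $f_x^*=0$ if the denominator vanishes.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass:weak} hold and put $C=6/(1-\gamma)$. For every kernel $K$ and every joint distribution of $X\sim q$ and $Y\sim\tilde q$,
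\begin{equation}\label{eq:strong}
\E\big(g(X)-\tilde g(Y)\big)^2\le \|\Delta(g^2)\|\,\frac{CN}{\sqrt n}+\frac{18M^2}{n}.
\end{equation}
In particular, for all $\epsilon>0$,
\begin{equation}\label{eq:original}
\PP\big(|g(X)-\tilde g(Y)|>\epsilon\big)\le\Big\{\|\Delta(g^2)\|\,(1+\|\Delta g\|)+4M^2\Big\}\binom n2\frac{C}{\epsilon^2\sqrt n}.
\end{equation}
\end{Theorem}

Inequality \eqref{eq:original} is Theorem~1 of \citet{xu2021}, where the constant may also depend on $K$. The joint distribution of $X$ and $Y$ is left unspecified there, so we cover all of them. Inequality \eqref{eq:strong} is stronger, as the coefficient of $M^2$ has order $n^{-1}$ in place of $n^{3/2}$.

\subsection{Normal Approximations}

The second theorem of \citet{xu2021} concerns product kernels.

\begin{Assumption}\label{ass:kernel}
We have $K(x,y)=\prod_{s\in[N]}l_s(x_s,y_s)$, where each $l_s$ is the reproducing kernel of a space $\HH_s$ on $\{0,1\}$, with $l_s(0,0)=l_s(1,1)=1$ and $l_s(0,\cdot)\ne l_s(1,\cdot)$.
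\end{Assumption}

Under this assumption, $d_s:=1-l_s(0,1)=\frac12\|l_s(1,\cdot)-l_s(0,\cdot)\|_{\HH_s}^2$ lies in $(0,2]$. Put $d=\min_sd_s$ and $\nu=a^*(1-a^*)$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\tilde g(Y)^2$ for $Y\sim\tilde q$. We write $\|\LL(W)-\LL(Z)\|_1$ for the $L_1$-distance between the distribution functions of $W$ and $Z$, which is their Wasserstein distance.

\begin{Theorem}\label{thm:normal}
Let Assumption~\ref{ass:kernel} hold. Then $\sigma>0$ if and only if $a^*\ne\frac12$. In that case, for $W=(\tilde g(Y)^2-\mu)/\sigma$ and $Z$ standard normal,
\[
\|\LL(W)-\LL(Z)\|_1\le\frac{3}{2\,\nu^{3/2}d^2\sqrt N}.
\]
\end{Theorem}

This gives Theorem~2 of \citet{xu2021} whenever $W$ is defined. As there, the constant depends on $a^*$ and on the kernels $l_s$.

Finally, fix $x$ and let $h_x(r,s)=\langle\T_q^{(r)}K(x,\cdot),\T_q^{(s)}K(x,\cdot)\rangle_\HH$. For $s_1,\dots,s_B$ independent and uniform on $[N]$, the centred re-sampled statistic is
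\[
V=\frac1{B^2}\sum_{b,b'\in[B]}\big(h_x(s_b,s_{b'})-\E h_x(s_b,s_{b'})\big).
\]

\begin{Proposition}\label{prop:resample}
Let $Z_V$ be normal with mean zero and variance $\Var V$. For every twice continuously differentiable $\psi$ with bounded second derivative,
\[
|\E\psi(V)-\E\psi(Z_V)|\le 4\|\psi''\|\,\|h_x\|^2/B .
\]
\end{Proposition}

This contains Proposition~2 of \citet{xu2021}. Since $V$ is not standardised, either here or there, the statement follows from a variance bound alone.

\subsection{Comparison with Earlier Proofs}

Together with the parts of \citet{reinert2019} which it uses, the original proof of \eqref{eq:original} has four stages. It solves a Stein equation, bounds the solution by coupling Glauber chains, estimates variances of subgraph counts by enumerating overlapping copies, and passes from expectations to probabilities. The last stage bounds $\E(g(X)-g(Y))^2$ by $|\E g(X)^2-\E g(Y)^2|$. This step needs an additional argument, since for $q=\tilde q$ and independent $X,Y$ the second quantity vanishes while the first need not.

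The first two stages can be replaced by a stationary coupling of two Glauber chains, as in Markov chain proofs of Dobrushin's comparison theorem \citep{rebeschini2014,liu2026}. That route still uses the variance estimate, and it needs a concentration inequality to pass from one coupling to an arbitrary joint distribution. In our proof, Lemma~\ref{lem:telescope} and its consequence Lemma~\ref{lem:fields} take the place of all four stages. We keep from \citet{xu2021} the splitting of the error into a change of graph and a change of operator, and the use of $f_x^*$ for the latter.

For the normal approximation, \citet{xu2021} and \citet{fatima2025} treat the squared statistic as a sum of $N^2$ locally dependent terms. We instead compute it as a quadratic polynomial and project on its linear part, following \citet{hoeffding1948}. The only result quoted is then the $L_1$ Berry--Esseen bound for independent summands. For the re-sampled statistic, Taylor's formula replaces the multivariate exchangeable pair of the original proof.

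\section{CONCLUSIONS AND DIRECTIONS FOR FURTHER WORK}\label{sec:conclusion}

The Bernoulli approximation of gKSS follows from a telescoping identity and one rearrangement, which is the only step that needs $\gamma<1$. For positive interaction parameters, the comparison results in \citet[Theorem~1.13]{reinert2019} and \citet{winstein2026} reach beyond this condition, and our argument does not recover them. It would be interesting to know whether a localised version does.

We do not claim that the error in Theorem~\ref{thm:main} is small on the scale $\sigma$ of Theorem~\ref{thm:normal}. A normal approximation for the standardised statistic under the ERGM itself would require a finer analysis.

\newpage
\appendix
\begin{center}
\Large Supplementary Material
\end{center}

\section{Proofs and Additional Lemmas}

Throughout, $a=a^*$ and $Y\sim\operatorname{ER}(a)$.

\subsection*{Proof of Theorem~\ref{thm:main}}

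For any random vector $U$ in $\{0,1\}^N$, define
\[
\delta(U)=\max_{s\in[N]}\big\|\E[U_s\mid U_{-s}]-a\big\|_2 .
\]

\begin{Lemma}\label{lem:telescope}
For every $U$ and every $h:\{0,1\}^N\to\R$,
\[
\|h(U)-\E h(Y)\|_2\le\frac12\Big(\sum_s\|\Delta_sh\|^2\Big)^{1/2}+\delta(U)\sum_s\|\Delta_sh\|.
\]
\end{Lemma}

\begin{proof}
Extend $h$ to $[0,1]^N$ so that it is affine in each coordinate. Then $\E h(Y)=h(a,\dots,a)$. Put
\[
c_s=\Delta_sh(U_1,\dots,U_{s-1},a,\dots,a),\qquad p_s=\E[U_s\mid U_1,\dots,U_{s-1}].
\]
As $c_s$ is an average of values of $\Delta_sh$ on $\{0,1\}^N$, we have $|c_s|\le\|\Delta_sh\|$. Changing the coordinates from $a$ to $U_s$ one at a time gives
\[
h(U)-\E h(Y)=\sum_s(U_s-a)c_s=\sum_s(U_s-p_s)c_s+\sum_s(p_s-a)c_s .
\]
The terms $(U_s-p_s)c_s$ are martingale differences, hence orthogonal, with second moments $\E[p_s(1-p_s)c_s^2]\le\frac14\|\Delta_sh\|^2$. In the last sum, $p_s-a$ is a conditional expectation of $\E[U_s\mid U_{-s}]-a$, so that $\|p_s-a\|_2\le\delta(U)$. The triangle inequality gives the result.
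\end{proof}

\begin{Lemma}\label{lem:fields}
For every $U$ and every $s\in[N]$,
\[
\|q_s(U)-a\|_2\le\gamma\,\big(\delta(U)+3/\sqrt n\big).
\]
\end{Lemma}

\begin{proof}
Exactly $2e_\ell(n-2)_{v_\ell-2}$ injections send an edge of $H_\ell$ onto the pair $s$. Each contributes to $\Delta_st(H_\ell,x)$ a product of $e_\ell-1$ distinct coordinates other than $x_s$. Let $A_\ell(x)\in[0,1]$ be the average of these products. Then
\[
\Delta_st_\ell=2e_\ell\theta_\ell A_\ell,\qquad \E A_\ell(Y)=a^{e_\ell-1},\qquad \sum_r\|\Delta_rA_\ell\|\le e_\ell-1,
\]
where $\theta_\ell=(n-2)_{v_\ell-2}/(n)_{v_\ell-2}$ is the probability that a uniform set of $v_\ell-2$ vertices misses both ends of $s$. By the union bound and the connectedness of $H_\ell$,
\[
0\le1-\theta_\ell\le 2(v_\ell-2)/n\le 2(e_\ell-1)/\sqrt n .
\]

By symmetry, $\|\Delta_rA_\ell\|$ is the same for the $2(n-2)$ pairs $r$ which share one vertex with $s$, and the same for the $\binom{n-2}2$ pairs disjoint from $s$. Each class, if non-empty, has at least $n/4$ members. Hence $\|\Delta_rA_\ell\|\le4(e_\ell-1)/n$ for all $r$, and so $\sum_r\|\Delta_rA_\ell\|^2\le4(e_\ell-1)^2/n$. Lemma~\ref{lem:telescope} with $h=A_\ell$ now yields
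\[
\|\theta_\ell A_\ell(U)-a^{e_\ell-1}\|_2\le\|A_\ell(U)-a^{e_\ell-1}\|_2+(1-\theta_\ell)\le(e_\ell-1)\big(\delta(U)+3/\sqrt n\big).
\]
Since $\tanh$ is $1$-Lipschitz, \eqref{eq:qs} and the equation $a=\frac12+\frac12\tanh\Phi(a)$ give
\[
|q_s(U)-a|\le\frac12\sum_\ell|\beta_\ell|\,e_\ell\,\big|\theta_\ell A_\ell(U)-a^{e_\ell-1}\big|.
\]
Taking $L_2$-norms and recalling the definition of $\gamma$ completes the proof.
\end{proof}

We now prove the theorem. We have $\delta(Y)=0$, and $\delta(X)=\max_s\|q_s(X)-a\|_2$ for $X\sim q$. Lemma~\ref{lem:fields} with $U=X$ therefore reads $\delta(X)\le\gamma(\delta(X)+3/\sqrt n)$, that is,
\[
\delta(X)\le\frac{3\gamma}{(1-\gamma)\sqrt n}.
\]

\paragraph{Changing the graph.}
Let $h=g^2$. As $g\ge0$, we have $(g(X)-g(Y))^2\le|h(X)-h(Y)|$. Lemma~\ref{lem:telescope}, applied with $U=X$ and with $U=Y$, shows that for any joint distribution,
\begin{align}
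\E\big(g(X)-g(Y)\big)^2&\le\|h(X)-\E h(Y)\|_2+\|h(Y)-\E h(Y)\|_2\notag\\
&\le\|\Delta h\|\big(\sqrt N+N\delta(X)\big)\le\|\Delta(g^2)\|\,\frac{3N}{(1-\gamma)\sqrt n}.\label{eq:graph}
\end{align}
The last step uses $\sqrt N\le3N/\sqrt n$.

\paragraph{Changing the operator.}
By \eqref{eq:gkss}, the definition of $f_y^*$, and \eqref{eq:operator}, every graph $y$ satisfies
\begin{align*}
|g(y)-\tilde g(y)|\le\|(\T_q-\T_{\tilde q})K(y,\cdot)\|_\HH
&=\big\langle f_y^*,(\T_q-\T_{\tilde q})K(y,\cdot)\big\rangle_\HH\\
&=\frac1N\sum_s(q_s(y)-a)\,\Delta_sf_y^*(y)\le\frac MN\sum_s|q_s(y)-a|.
\end{align*}
Lemma~\ref{lem:fields} with $U=Y$ gives $\|q_s(Y)-a\|_2\le3/\sqrt n$, and hence
\begin{equation}\label{eq:op}
\E\big(g(Y)-\tilde g(Y)\big)^2\le 9M^2/n .
\end{equation}

Combining \eqref{eq:graph} and \eqref{eq:op} through $(u+v)^2\le2u^2+2v^2$ proves \eqref{eq:strong}. Since $18/n\le4CN/\sqrt n$, Markov's inequality gives \eqref{eq:original}. \hfill$\Box$

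\subsection*{Proof of Theorem~\ref{thm:normal}}

We use the $L_1$ Berry--Esseen bound in the form given by \citet{goldstein2010}. If $S=\sum_s\eta_s$ is a finite sum of independent centred variables with finite third absolute moments, and $\lambda^2=\Var S>0$, then
\begin{equation}\label{eq:BE}
\|\LL(S/\lambda)-\LL(Z)\|_1\le\lambda^{-3}\sum_s\E|\eta_s|^3 .
\end{equation}

Let $x^s$ denote $x$ with coordinate $s$ flipped, and let $u_s=K(x^s,\cdot)-K(x,\cdot)$. By \eqref{eq:operator} we have $\T^{(s)}_{\tilde q}K(x,\cdot)=|x_s-a|\,u_s$. The product form of $K$ gives $\|u_s\|_\HH^2=2d_s$ and, for $r\ne s$,
\[
\langle u_r,u_s\rangle_\HH=(1-d_r)(1-d_s)-(1-d_r)-(1-d_s)+1=d_rd_s .
\]
Thus, with $w_s=|Y_s-a|$ and with double sums running over ordered pairs,
\[
N^2\tilde g(Y)^2=\sum_{r\ne s}d_rd_sw_rw_s+2\sum_sd_sw_s^2 .
\]
Checking the two values of $Y_s$ shows that $w_s^2=w_s-\nu$ and $w_s=2\nu+\xi_s$, where $\xi_s=(1-2a)(Y_s-a)$. Substituting, we find $N^2(\tilde g(Y)^2-\mu)=S+Q$, where
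\[
S=\sum_sb_s\xi_s,\qquad b_s=2d_s\Big(1+2\nu\sum_{r:\,r\ne s}d_r\Big),\qquad Q=\sum_{r\ne s}d_rd_s\xi_r\xi_s .
\]
The $\xi_s$ are independent and centred, with variance $\tau^2=(1-2a)^2\nu$ and $|\xi_s|\le\tau/\sqrt\nu$. In particular $S$ and $Q$ are uncorrelated. From $2\nu d\le2\nu d_r\le1$ we get $4\nu d^2N\le b_s\le4N$. Writing $\lambda=\|S\|_2$, it follows that
\[
\lambda\ge4\nu d^2\tau N^{3/2},\qquad \E Q^2=2\tau^4\sum_{r\ne s}d_r^2d_s^2\le32\tau^4N^2,\qquad N^4\sigma^2=\lambda^2+\E Q^2 .
\]
Hence $\sigma>0$ exactly when $\tau>0$, that is, when $a\ne\frac12$. In that case \eqref{eq:BE} and the bound $|b_s\xi_s|\le4N\tau/\sqrt\nu$ give
\[
\|\LL(S/\lambda)-\LL(Z)\|_1\le\frac{4N\tau}{\lambda\sqrt\nu}\le\frac1{\nu^{3/2}d^2\sqrt N}.
\]
The standardised variables $W$ and $S/\lambda$ have correlation $\rho=\lambda/(N^2\sigma)\in(0,1]$. Therefore
\[
\E(W-S/\lambda)^2=2(1-\rho)\le2(1-\rho^2)\le\frac{2\,\E Q^2}{\lambda^2}\le\frac{4\tau^2}{\nu^2d^4N}\le\frac{1}{4\nu^3d^4N},
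\]
where the last step uses $\tau^2\le\nu\le\frac14$. As $\|\LL(W)-\LL(S/\lambda)\|_1\le\|W-S/\lambda\|_2$, the triangle inequality finishes the proof. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{prop:resample}}

The variables $h_x(s_b,s_{b'})$ and $h_x(s_c,s_{c'})$ are independent unless $\{b,b'\}$ meets $\{c,c'\}$. At most $4B^3$ quadruples have this property, and each covariance is at most $\|h_x\|^2$. Hence $\Var V\le4\|h_x\|^2/B$. Both $V$ and $Z_V$ are centred with this variance, so by Taylor's formula both $\E\psi(V)$ and $\E\psi(Z_V)$ lie within $\frac12\|\psi''\|\Var V$ of $\psi(0)$. The claim follows. \hfill$\Box$

\end{document}
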